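\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Estimating the tail index without the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regression on central order statistics estimates the tail index at the rate $n^{-1/2}$ if the slowly varying function follows a finite-dimensional model. We determine what can be achieved without such a model. Suppose that the $k$th derivative, in $\log s$, of the deviation from a Pareto tail at level $s$ is bounded by $M_kA(s)$. We find the exact order of the minimax error for the tail index and for high quantiles, for general $M_k$ and $A$, uniformly in the proportion $a$ of largest observations that are deleted. For fixed $a$, the error for the tail index is of order $A\big(a\exp\{-\frac2\pi\sum_{k\le\log n}M_{k-1}/M_k\}\big)$. Hence consistent estimation is possible if and only if the class is quasianalytic. A penalized least squares estimator attains the bounds, but no estimator is consistent in all quasianalytic classes. We also show that, outside its model, the cosine regression estimator can converge to the tail index or to the local index at the median, depending on the position of its window.
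\end{abstract}

\begin{keyword}
tail index, central order statistics, penalized least squares, minimax rate, Denjoy--Carleman class, high quantiles.
\end{keyword}

\end{frontmatter}

\section{Introduction and main results}

Suppose that $X_1,\ldots,X_n$ are independent observations from a distribution function $F$. Write $X_{1,n}\le\cdots\le X_{n,n}$ for the ordered sample and $Q$ for the quantile function of $F$. The upper tail is of Pareto type, with tail index $\alpha>0$, when
\begin{equation}\label{quantile}
Q(1-s)=s^{-\alpha}L(s),\quad 0<s<1,
\end{equation}
and $L$ varies slowly at zero.

The estimator of \cite{Hill} and most of its competitors are built from the largest observations. If the deviation from a Pareto tail is $O(s^\beta)$, the best rate is $n^{-\beta/(2\beta+1)}$ \citep{HW}. More general deviations were treated by \cite{D98,D01}. Often, however, the largest values are top-coded or cannot be trusted. \cite{BKS} showed that a trimmed Hill estimator keeps the optimal rate when few enough values are removed, and \cite{ZDS} studied estimation with a vanishing proportion of missing extremes.

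Building on \cite{HM}, \cite{AV} obtained an estimator that uses no extremes at all. Let $s_j=j/n$ and $y_j=\log X_{n-j,n}$. For fixed $0<a<b<1$ and a weight function $R$, their estimator $\widehat\alpha_n^{(W)}$ is the value of $\alpha$ at the minimum of
\begin{equation}\label{wls}
\sum_{a\le s_j\le b}R(s_j)\Big(y_j+\alpha\log s_j-\theta_0-2\sum_{k=1}^{\widetilde p}\theta_k\cos(2\pi ks_j)\Big)^2 .
\end{equation}
They proved asymptotic normality at the rate $n^{-1/2}$, assuming that $\log L$ is a cosine polynomial of degree less than $\widetilde p$. This assumption ties the tail to the centre through finitely many parameters. We ask how much the centre of a sample says about the tail when $L$ is only known to be smooth.

Put $G(t):=\log L(e^{-t})$, so that $\log Q(1-e^{-t})=\alpha t+G(t)$. We measure the smoothness of $G$ by positive numbers $M_0,M_1,\ldots$, and set
\[
\mu_k:=\frac{M_k}{M_{k-1}},\qquad \tau_N:=\frac2\pi\sum_{k=1}^N\frac1{\mu_k},\qquad\tau_0:=0 .
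\]
Fix $0<a_0<b<1$ and $B>0$, and let $\ell:=\frac12\log(b/a_0)$ and $D:=B+1$. Our estimator depends on a level $u\in(0,a_0]$ and an integer $N\ge0$. Define
\[
t_j:=-\log s_j,\quad t_u:=-\log u,\quad s_*:=ue^{-\tau_N},\quad t_*:=-\log s_*,
\]
and $J:=\{j:u\le s_j\le e^\ell u\}$. Put $y_j=0$ if $X_{n-j,n}\le0$. Let $(\widehat\alpha_n,\widehat G)$ minimize
\begin{equation}\label{pls}
\frac1{nu}\sum_{j\in J}\big(y_j-\alpha t_j-G(t_j)\big)^2+e^{-2N}\|G'\|_N^2
\end{equation}
over all real $\alpha$ and all functions $G$ with $N+1$ weak derivatives, where
\begin{equation}\label{norm}
\|g\|_N^2:=\sum_{k=0}^N\frac1{(k+1)^2M_k^2}\int_{t_u-\ell}^\infty g^{(k)}(t)^2\,e^{-2D|t-t_*|}\,dt .
\end{equation}
This is a partial spline fit in the sense of \cite{Wahba}. We shall see that the minimizer is unique and linear in the $y_j$. High quantiles are estimated by $\widehat Q(1-s):=s^{-\widehat\alpha_n}\exp\widehat G(t_*)$.

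\bigskip
The sequence $M=(M_k)$ and a second-order function $A$ are subject to two conditions.

\medskip\noindent
$(M)$ $M_0=1$, the $\mu_k$ are nondecreasing, and $\mu_k\ge k/\omega$ for some $\omega>0$.

\noindent
$(A)$ $A$ is positive and nondecreasing on $(0,b]$, $A(0+)=0$, and $s^{-B}A(s)$ is nonincreasing.

\medskip\noindent
For fixed $\bar\alpha>0$, let $\mathcal F=\mathcal F(M,A)$ be the class of all $F$ with the following property.

\medskip\noindent
$(Q)$ $Q(1-b)>0$, (\ref{quantile}) holds with $0<\alpha\le\bar\alpha$, and $G$ is infinitely differentiable for $t\ge\log(1/b)$, with
\[
|G^{(k+1)}(t)|\le M_kA(e^{-t}),\quad t\ge\log(1/b),\quad k=0,1,\ldots
\]

The bound for $k=0$ is the usual von Mises condition with a rate. No expansion of $L$ at zero is assumed. The last part of $(M)$ says that we require no more smoothness than analyticity in a strip.

For $0\le a\le a_0$, call an estimator \emph{$a$-trimmed} if it is a function of $X_{1,n},\ldots,X_{n-\lceil na\rceil,n}$. The minimax risk is
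\[
\mathcal E_n(a):=\inf_{\widetilde\alpha\ a\text{-trimmed}}\ \sup_{F\in\mathcal F}\big(E_F(\widetilde\alpha-\alpha)^2\big)^{1/2}.
\]
Let $u_n$ be the solution of $nu_nA^2(u_n)=1$, the classical optimal sample fraction, and choose
\begin{equation}\label{choice}
u=\max(a,u_n),\qquad N=\big\lfloor\tfrac14\log\big(nuA^2(u)\big)\big\rfloor .
\end{equation}
Replacing $1/4$ by another positive constant changes $s_*$ only by a bounded factor. Unless stated otherwise, $c,C,n_0$ are positive constants that depend only on $M,A,\omega,B,\bar\alpha,a_0,b$. Their values may change from line to line.

\begin{thm}\label{main}
Assume $(M)$ and $(A)$, and define $u,N$ by (\ref{choice}). Then for all $n\ge n_0$ and $0\le a\le a_0$,
\[
cA(s_*)\le\mathcal E_n(a)\le CA(s_*),\qquad s_*=u\exp\Big\{-\frac2\pi\sum_{k=1}^N\frac{M_{k-1}}{M_k}\Big\}.
\]
The upper bound is attained by the projection of $\widehat\alpha_n$ onto $[0,\bar\alpha]$.
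\end{thm}

Thus the trimmed sample shows the slope of the Pareto quantile plot down to the level $s_*$ and no further. The same level governs the estimation of high quantiles.

\begin{thm}\label{high}
In the setting of Theorem \ref{main}, let $0<s\le cs_*$ and $\rho:=A(s_*)\log(s_*/s)$. Then
\[
\sup_{F\in\mathcal F}P_F\Big(\Big|\log\frac{\widehat Q(1-s)}{Q(1-s)}\Big|>x\rho\Big)\le\frac C{x^2}+\frac C{nu},\quad x>0,
\]
while every positive $a$-trimmed estimator $\widetilde Q$ satisfies
\[
\sup_{F\in\mathcal F}P_F\Big(\Big|\log\frac{\widetilde Q}{Q(1-s)}\Big|\ge c\rho\Big)\ge\frac14 .
\]
\end{thm}

For a fixed window, as in (\ref{wls}), we obtain the following.

\begin{cor}\label{fixed}
Assume $(M)$ and $(A)$, and fix $a\in(0,a_0]$. As $n\to\infty$,
\[
\mathcal E_n(a)\asymp A\Big(a\exp\Big\{-\frac2\pi\sum_{k\le\log n}\frac{M_{k-1}}{M_k}\Big\}\Big).
\]
This rate is attained with $u=a$ and $N=\lfloor\frac14\log n\rfloor$, so that nothing about $A$ need be known except $B$. If $\sum_kM_{k-1}/M_k=\infty$, this estimator is uniformly consistent on $\mathcal F$. If the series converges, no $a$-trimmed estimator is consistent at every $F\in\mathcal F$.
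\end{cor}

Divergence of the series is the Denjoy--Carleman criterion for quasianalyticity \citep{Carleman}. Unlike $A$, the sequence $M$ cannot be left unspecified.

\begin{thm}\label{two}
Assume $(A)$ and fix $a\in(0,a_0]$. There are sequences $M^{(0)},M^{(1)}$, both satisfying $(M)$ and the divergence condition, and distributions $F_i\in\mathcal F(M^{(i)},A)$, such that no $a$-trimmed estimator is consistent at both $F_0$ and $F_1$.
\end{thm}

The last result concerns the unmodified estimator (\ref{wls}) when the number of cosines grows and the window stays fixed.

\begin{thm}\label{cos}
Let $0<a<b<1/2$, let $Q$ be positive and satisfy (\ref{quantile}), and let $R$ be bounded away from $0$ and $\infty$ on $[a,b]$. Suppose that $\widetilde p\sim\kappa\log n$, where $0<\kappa<1/(2\log q)$ and $q$ is given below.

{\rm(i)} Let $a+b<1/2$ and $q=(\sin\pi b+\sin\pi a)/(\sin\pi b-\sin\pi a)$. Suppose that $\log L$ extends holomorphically to $\{|s|<1/2,\ \mathrm{Re}\,s>0\}$, with $|\log L(s)-\theta_0|\le K|s|^\beta$ there, for some $\theta_0$ and $K,\beta>0$. Then
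\[
\widehat\alpha_n^{(W)}-\alpha=O_P\big((\log n)^{-\beta/2}\big).
\]

{\rm(ii)} Let $a+b>1/2$ and $q=(\cos\pi a+\cos\pi b)/(\cos\pi a-\cos\pi b)$. Suppose that $\log L$ extends holomorphically to $\{|s-1/2|<1/2\}$. Then
\[
\widehat\alpha_n^{(W)}\overset{P}{\longrightarrow}\frac{Q'(1/2)}{2Q(1/2)} .
\]
\end{thm}

The untrimmed rate $A(u_n)$ in Theorem \ref{main} is the classical one. The new part is the range $a>u_n$. Extrapolation over a bounded distance has been studied for analytic functions by \cite{DT}, and for truncated densities by \cite{DKTZ}, who assume exponential bounds on the derivatives of the log-density. Here the target is at infinite distance, and the rate is determined by how far smallness propagates in a Denjoy--Carleman class.

The inequality of \cite{Bang}, developed by \cite{NSV}, guarantees propagation with $1/e$ in place of $2/\pi$. The constant $2/\pi$ goes back to the theorems of \cite{Ha,Hb} on the decay and the zeros of quasianalytic functions. See also \cite{MS} and \cite{KW} for quantitative forms of the Denjoy--Carleman theorem. Since the distance enters our rate through an exponent, we need it up to a bounded error, starting from a bounded interval, with no regularity of $M$ beyond $(M)$. This is provided by Lemmas \ref{prop} and \ref{extremal}, whose use of the Poisson integral follows Carleman and Hirschman. Theorem \ref{two} adapts the decomposition of a smooth function into two quasianalytic ones due to \cite{Mandelbrojt}. Theorem \ref{cos} uses singularity analysis as in \cite{FO}.

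Section 2 contains examples, and Sections 3--5 contain the proofs.

\section{Examples}

Suppose that $G'$ is holomorphic within distance $\omega$ of the half-line $[\log(1/b),\infty)$ and is $O(e^{-\beta\,\mathrm{Re}\,t})$ there. By Cauchy's inequalities, $(Q)$ holds with $\mu_k=k/\omega$ and $A(s)=Ks^\beta$. For suitable $\omega$ and $\beta$ this covers the Fr\'echet and Burr distributions, the cosine model, and the Hall model $L(s)=D_1(1+D_2s^\beta)$. The function $L(s)=\log(1/s)$ satisfies $(Q)$ with $\mu_k=k/\log(1/b)$ and $A(s)=1/\log(1/s)$. Table \ref{rates} lists some rates that follow from Theorem \ref{main}.

\begin{table}[!h]
\centering
\caption{Order of $\mathcal E_n(a)$. In the middle column, $0<\kappa<1/(2\beta+1)$.}\label{rates}
\small
\begin{tabular}{c|c|c|c}
\hline
&$A(s)=Ks^\beta$&$A(s)=Ks^\beta$&$A(s)=K/\log(1/s)$\\
$\mu_k$&$a$ fixed&$a=n^{-\kappa}$&$a$ fixed\\ \hline
$k/\omega$&$(\log n)^{-2\beta\omega/\pi}$&$a^\beta(\log n)^{-2\beta\omega/\pi}$&$1/\log\log n$\\
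$k\log(ek)/\omega$&$(\log\log n)^{-2\beta\omega/\pi}$&$a^\beta(\log\log n)^{-2\beta\omega/\pi}$&$1/\log\log\log n$\\
$k^{1+\delta}$, $\delta>0$&$1$&$a^\beta$&$1$\\ \hline
\end{tabular}
\end{table}

Let $A(s)=Ks^\beta$. For every $M$ satisfying $(M)$, the Hall--Welsh rate survives trimming if and only if $a=O(n^{-1/(2\beta+1)})$. With a fixed window, the best rate is at most a power of $\log n$, even for analytic classes. The parametric rate of \cite{AV} therefore cannot be obtained from smoothness of this kind.

Some information about the extremes does remain. Take $\mu_k=k/\omega$, a fixed $a$, and $s=1/n$ in Theorem \ref{high}. Then $\rho\asymp(\log n)^{1-2\beta\omega/\pi}$. So $Q(1-1/n)$, the typical size of the deleted maximum, can be estimated with relative error tending to zero in probability, uniformly on $\mathcal F$, if and only if $\beta\omega>\pi/2$.

The analyticity assumptions in both parts of Theorem \ref{cos} hold for the Fr\'echet and Burr distributions, and for the Hall model with $|D_2|\le1$. The window $a=0.001$, $b=0.4$ used in the simulations of \cite{AV} falls under part (i). For a Fr\'echet sample and the window $a=0.2$, $b=0.4$, part (ii) gives the wrong limit $\alpha/\log2$.

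\section{Proofs of Theorems \ref{main} and \ref{high}}

Set $T(y):=\sup_{k\ge0}|y|^k/M_k$ and $\nu(y):=\#\{k\ge1:\mu_k\le|y|\}$. By $(M)$,
\begin{equation}\label{T}
T(y)=\frac{|y|^{\nu(y)}}{M_{\nu(y)}}=\prod_{k\ge1}\max\Big(1,\frac{|y|}{\mu_k}\Big),\quad\nu(y)\le\omega|y|,\quad\log T(y)\le\omega|y|,
\end{equation}
and
\begin{equation}\label{tau}
e^{\tau_N}\le C(N+1)^\omega,\qquad0\le\tau_{N'}-\tau_N\le\frac{\omega N'}{N+1}\quad\text{for }N'\ge N.
\end{equation}
By $(A)$, for $t,v\ge\log(1/b)$,
\begin{equation}\label{A}
\min(1,e^{-B(t-v)})\le\frac{A(e^{-t})}{A(e^{-v})}\le e^{B|t-v|}.
\end{equation}
In particular $A$ is continuous, $u_n$ exists for large $n$, $u_n\to0$ and $nu_n\to\infty$.

We localize by means of $\Gamma_v(t):=e^{-(t-v)^2}$. Cauchy's inequality on circles of radius $2\omega$ gives $|\Gamma_v^{(j)}(t)|\le Cj!(2\omega)^{-j}e^{-D|t-v|}$. Also, $\binom kjj!\le\omega^jM_k/M_{k-j}$ by $(M)$. Hence Leibniz's rule yields
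\begin{equation}\label{leib}
\frac{|(f\Gamma_v)^{(k)}(t)|}{M_k}\le Ce^{-D|t-v|}\sum_{j=0}^k2^{-j}\frac{|f^{(k-j)}(t)|}{M_{k-j}} .
\end{equation}

The first lemma shows that smallness propagates over the distance $\tau_N$. In it the origin is moved to $t_u$, so that the weight in (\ref{norm}) becomes $e^{-2D|t-\tau_N|}$, and the integrals in (\ref{norm}) are taken over $[-d,\infty)$.

\begin{lem}\label{prop}
For every $d>0$ there is a constant $C$ such that, for all $N\ge0$, $\Delta\in\mathbb R$ and $g$ on $[-d,\infty)$ with $\|g\|_N<\infty$,
\[
|\Delta|\le C\big(\|g\|_N+e^N\|\Delta+g\|_{L^2[-d,0]}\big).
\]
\end{lem}

\begin{proof}
It suffices to prove this with $K^N$ in place of $e^N$, for some constant $K\ge e$. Indeed, that version can be applied with $N_1=\lfloor N/\log K\rfloor$, and $\|g\|_{N_1}\le C\|g\|_N$ by (\ref{tau}).

Write $\delta:=\|\Delta+g\|_{L^2[-d,0]}$. Let $x>0$ be a constant, to be chosen at the end. Only constants denoted by $C_x$ depend on it. If $\tau_N\le x$, then $|\Delta|\sqrt d\le\delta+C_x\|g\|_N$ and we are done. So let $v:=\tau_N-x>0$, which implies $N\ge1$.

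Put $\phi:=(\Delta+g)\Gamma_v$ on $[-d,\infty)$. Extend $\phi$ and each $\phi^{(k)}$ by zero to the left of $-d$. Let $\widehat\phi(y)=\int\phi(t)e^{-iyt}dt$, and let $\|\cdot\|$ be the $L^2$ norm with respect to $dt$ or $dy/2\pi$. By (\ref{leib}) and Minkowski's inequality,
\begin{equation}\label{S}
S:=\Big(\sum_{k=0}^N\frac{\|\phi^{(k)}\|^2}{(k+1)^2M_k^2}\Big)^{1/2}\le C|\Delta|+C_x\|g\|_N .
\end{equation}

We first control the effect of the cut at $-d$. Let $m$ be an entire function of exponential type at most $d/2$, let $k\le N$, and suppose that $m$ and $y^km$ are bounded on $\mathbb R$. We claim that
\begin{equation}\label{local}
\|y^km\widehat\phi\|\le\|m\|_\infty\|\phi^{(k)}\|+\|y^km\|_\infty\,\delta .
\end{equation}
By the Paley--Wiener--Schwartz theorem, $m$ is the Fourier transform of a distribution $\check m$ supported in $[-d/2,d/2]$. On $(-d/2,\infty)$ the function $\check m^{(k)}*\phi$ equals $\check m*\phi^{(k)}$. On $(-\infty,-d/2)$ it equals $\check m^{(k)}*(\phi1_{[-d,0]})$. Plancherel's theorem, applied to these two functions, gives (\ref{local}).

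Define $r>0$ by $T(er)=e^N$. By (\ref{T}),
\[
T(r)\le e^N,\qquad\nu(r)\le N,\qquad r\ge N/(e\omega).
\]
Let $\Lambda:=\max(2,8e\omega/d)$, $h:=1/(\Lambda r)$, and
\[
\chi(y):=\sum_{j=N}^{2N}\binom{2N}jp(y)^j(1-p(y))^{2N-j},\qquad p(y):=\Big(\frac{\sin hy}{hy}\Big)^2 .
\]
The function $\chi$ is entire of type at most $4Nh\le d/2$. On $\mathbb R$ we have $0\le\chi\le1$, and
\[
\chi\le(4p)^N\le(2\Lambda r/|y|)^{2N},\qquad1-\chi\le(4(1-p))^N\le(|y|/r)^{2N}.
\]
Thus $|y|^k\chi\le(2\Lambda r)^k$ and $(1-\chi)/|y|^k\le r^{-k}$ for $k\le N$. Put $K:=2e\Lambda$ and $k_0:=\nu(r)$. Applying (\ref{local}) with $m=\chi$, and then with $m=(1-\chi)/y^{k_0}$, we get
\begin{equation}\label{filters}
\frac{\|y^k\chi\widehat\phi\|}{M_k}\le\frac{\|\phi^{(k)}\|}{M_k}+K^N\delta,\qquad
T(r)\|(1-\chi)\widehat\phi\|\le\frac{\|\phi^{(k_0)}\|}{M_{k_0}}+K^N\delta .
\end{equation}

Let $V(y):=T(\min(|y|,r))$. By (\ref{T}), $V(y)\le|y|^k/M_k$ for some $k\le\min(N,\omega|y|)$. We use this bound where $\chi\ge1/2$. Where $\chi<1/2$, we have $|y|>r/2\ge k_0/(2\omega)$, and we use $V\le T(r)$. Together these give
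\[
\frac{V(y)^2}{1+y^2}\le C\sum_{k=0}^N\frac{y^{2k}\chi(y)^2}{(k+1)^2M_k^2}+C\,\frac{T(r)^2(1-\chi(y))^2}{(k_0+1)^2}.
\]
With the probability measure $d\Pi=dy/(\pi(1+y^2))$, it follows from (\ref{filters}) that
\begin{equation}\label{weighted}
\Big(\int V^2|\widehat\phi|^2d\Pi\Big)^{1/2}\le C(S+K^N\delta).
\end{equation}
Moreover, $\log V=0$ on $[0,\mu_1]$ and $\log V(y)\le\omega|y|$. Since $(1+y^2)^{-1}\ge y^{-2}-y^{-4}$, the product formula in (\ref{T}) yields
\begin{align}
\int\log V\,d\Pi&\ge\frac2\pi\int_0^\infty\frac{\log V(y)}{y^2}\,dy-C
=\frac2\pi\sum_{k\ge1}\Big(\frac1{\mu_k}-\frac1r\Big)^+-C\nonumber\\
&\ge\tau_N-N/r-C\ \ge\ \tau_N-C.\label{logint}
\end{align}

As $\phi$ is integrable, $\mathcal L(z):=\int_{-d}^\infty\phi(t)e^{-z(t+d)}dt$ is bounded and holomorphic for $\mathrm{Re}\,z>0$, with boundary modulus $|\widehat\phi|$. Therefore $\log|\mathcal L(1)|\le\int\log|\widehat\phi|\,d\Pi$. Jensen's inequality, (\ref{weighted}) and (\ref{logint}) now give
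\[
|\mathcal L(1)|\le Ce^{-\tau_N}(S+K^N\delta).
\]
On the other hand,
\[
e^{v+d}|\mathcal L(1)|=\Big|\int_{-d}^\infty(\Delta+g(t))\Gamma_v(t)e^{v-t}dt\Big|\ge|\Delta|\int_0^\infty e^{-t^2-t}dt-C_x\|g\|_N .
\]
Combining the last two bounds with (\ref{S}), we obtain
\[
|\Delta|\le Ce^{-x}|\Delta|+C_x\|g\|_N+CK^N\delta .
\]
It remains to choose $x$ with $Ce^{-x}\le1/2$.
\end{proof}

The second lemma shows that the distance $\tau_N$ cannot be increased by more than a constant.

\begin{lem}\label{extremal}
There are a real function $\psi\in C^\infty(\mathbb R)$ and a constant $c_0>0$ such that $|\psi^{(k)}|\le M_k$ for all $k\ge0$, $\int\psi\Gamma_0>0$, and
\[
|\psi(t)|\le e^{-N}\quad\text{whenever }N\ge0\text{ and }t\le-\tau_N-c_0 .
\]
\end{lem}

\begin{proof}
For $z=\sigma+iy$ with $\sigma>0$, let
\[
\lambda(z):=\frac2\pi\int_1^\infty\frac{z\log v}{z^2+v^2}\,dv=\frac{2z}\pi-\frac{2z^3}\pi\int_1^\infty\frac{\log v}{v^2(z^2+v^2)}\,dv .
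\]
The real part of $\lambda$ is the Poisson integral of $\log^+|v|$. Since the Poisson integral of $\log|v|$ is $\log|z|$, we have $\mathrm{Re}\,\lambda(z)\ge\log^+|z|$. Among Cauchy laws of scale $\sigma$, the centred one gives the least mass to each set $\{|v|>r\}$. Hence also $\mathrm{Re}\,\lambda(z)\ge\lambda(\sigma)\ge2\sigma/\pi-\sigma^3$.

Because $\sum_j\mu_j^{-3}<\infty$, the product
\[
\Psi(z):=\prod_{j\ge1}\exp\Big\{\frac{2z}{\pi\mu_j}-\lambda\Big(\frac z{\mu_j}\Big)\Big\}
\]
is holomorphic and has no zeros for $\sigma>0$. Use the first lower bound on $\mathrm{Re}\,\lambda$ for $j\le k$ and the second for $j>k$. This gives, for every $k\ge0$,
\begin{equation}\label{Psi}
|\Psi(z)|\le\min\Big(1,\frac{M_k}{|z|^k}\Big)\exp\Big\{\sigma\tau_k+\frac{2\omega^3\sigma^3}{(k+1)^2}\Big\}.
\end{equation}
Define
\[
\psi_0(t):=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi(z)e^{zt}}{(1+z)^2}\,dy .
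\]
By Cauchy's theorem this does not depend on $\sigma>0$. The function $\psi_0$ is real, smooth and not identically zero. Differentiating $k$ times, using (\ref{Psi}) and letting $\sigma\to0$, we get $|\psi_0^{(k)}|\le M_k$. Taking instead $k=N$ and $\sigma=N+1$ in (\ref{Psi}), we get
\[
|\psi_0(t)|\le\exp\{(N+1)(t+\tau_N+2\omega^3)\}.
\]
Convolution with $\Gamma_0$ is injective on bounded continuous functions, so $\int\psi_0\Gamma_{v_0}\ne0$ for some $v_0$. Take $\psi(t)=\pm\psi_0(t+v_0)$ and $c_0=2\omega^3+1+|v_0|$.
\end{proof}

\begin{proof}[\bf Proof of the upper bounds]
For the moment, let $u\le a_0$ and $N$ be arbitrary, subject only to $e^{2N}\le nu$ and to $nu$ exceeding a large constant. Set $I:=[t_u-\ell,t_u]$ and $|f|_J^2:=(nu)^{-1}\sum_{j\in J}f(t_j)^2$. We claim that every function $\Phi(t)=\Delta t+G_1(t)$ with $\|G_1'\|_N<\infty$ satisfies
\begin{equation}\label{stab}
|\Delta|+|\Phi(t_*)|\le C\big(\|G_1'\|_N+e^N|\Phi|_J\big).
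\end{equation}

We first prove this with $\|\Phi\|_{L^2(I)}$ in place of $|\Phi|_J$. For $d=\ell/2$ we have $(\Phi(t)-\Phi(t-d))/d=\Delta+g(t)$ on $[t_u-d,\infty)$. Here $g$ is a moving average of $G_1'$, so its norm is at most $C\|G_1'\|_N$. Lemma \ref{prop} gives the bound for $|\Delta|$. Next write $\Phi=\Phi(t_*)+g$, where now $g(t)=\int_{t_*}^t\Phi'$. Integration by parts on each side of $t_*$ gives
\[
\int g^2e^{-2D|t-t_*|}dt\le D^{-2}\int(\Phi')^2e^{-2D|t-t_*|}dt .
\]
Together with $M_{k-1}\le\omega M_k$, this shows that $\|g\|_N\le C(|\Delta|+\|G_1'\|_N)$. Lemma \ref{prop} with $d=\ell$ gives the bound for $|\Phi(t_*)|$.

The interval $I$ can be divided into intervals of length at most $C/(nu)$, one containing each $t_j$, $j\in J$. Therefore
\[
\|\Phi\|_{L^2(I)}\le C|\Phi|_J+\frac C{nu}\|\Phi'\|_{L^2(I)}\le C|\Phi|_J+\frac{Ce^{D\tau_N}}{nu}\big(|\Delta|+\|G_1'\|_N\big).
\]
By (\ref{tau}), $e^{N+D\tau_N}/(nu)\le C(nu)^{-1/4}$. So the last term can be absorbed, and (\ref{stab}) follows.

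By (\ref{stab}), the quadratic part of (\ref{pls}) is coercive on the Hilbert space of pairs $(\alpha,G)$ with squared norm $\alpha^2+G(t_*)^2+\|G'\|_N^2$. It is also continuous. Thus the minimizer exists, is unique, and is linear in the $y_j$.

Now let $(\alpha,G)$ be the true pair, and put
\[
\varepsilon(t_j):=y_j-\alpha t_j-G(t_j),\qquad\eta^2:=\|G'\|_N^2+e^{2N}|\varepsilon|_J^2 .
\]
The criterion (\ref{pls}) equals $e^{-2N}\eta^2$ at the true pair, and is no larger at the minimizer. Hence $\|\widehat G'-G'\|_N\le2\eta$, and $\Phi:=(\widehat\alpha_n-\alpha)t+\widehat G-G$ satisfies $|\Phi|_J\le2e^{-N}\eta$. By (\ref{stab}),
\begin{equation}\label{err}
|\widehat\alpha_n-\alpha|+|\Phi(t_*)|\le C\eta .
\end{equation}

From $(Q)$ and (\ref{A}) we have $\|G'\|_N\le CA(s_*)$. To bound the residuals, write $X_i=Q(1-e^{-Z_i})$ with independent standard exponential variables $Z_i$. By R\'enyi's representation, $Z_{n-j,n}$ has mean $\sum_{i=j+1}^n1/i$ and variance $\sum_{i=j+1}^n1/i^2$. So $E(Z_{n-j,n}-t_j)^2\le2/j$.

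Let $\Omega_n$ be the event that $Z_{n-j,n}\ge\log(1/b)$ for all $j\in J$. Since $t_j\ge\log(1/b)+\ell$, Chebyshev's inequality for the largest $j\in J$ gives $P(\Omega_n^c)\le C/(nu)$. On $\Omega_n$ we have $|\varepsilon(t_j)|\le(\bar\alpha+A(b))|Z_{n-j,n}-t_j|$. Consequently,
\begin{equation}\label{bv}
E(\eta^2;\Omega_n)+P(\Omega_n^c)\le C\Big(A^2(s_*)+\frac{e^{2N}}{nu}\Big).
\end{equation}
By (\ref{err}), the mean squared error of the projected estimator obeys the same bound.

For the choice (\ref{choice}), the estimator is $a$-trimmed, $nu\ge nu_n\to\infty$, and $e^{2N}\le\sqrt{nu}\,A(u)\le nu$ for $n\ge n_0$. Also, by (\ref{tau}) and (\ref{A}),
\[
\frac{e^N}{\sqrt{nu}}\le e^{-N}A(u)\le e^{-N+B\tau_N}A(s_*)\le CA(s_*).
\]
This proves the upper bound of Theorem \ref{main}. For $t=-\log s\ge t_*+1$,
\[
\log\frac{\widehat Q(1-s)}{Q(1-s)}=\Phi(t_*)+(\widehat\alpha_n-\alpha)(t-t_*)+G(t_*)-G(t).
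\]
The right-hand side is at most $C(\eta+A(s_*))(t-t_*)$ in absolute value. Markov's inequality on $\Omega_n$ gives the upper bound of Theorem \ref{high}.
\end{proof}

\begin{proof}[\bf Proof of the lower bounds]
Put $\alpha_0:=\bar\alpha/2$. For a continuous function $\xi$ with $|\xi|\le\alpha_0/2$, let $F_\xi$ be the distribution defined by
\[
\log Q(1-e^{-t})=\alpha_0t+\int_0^t\xi(v)\,dv,\quad t>0 .
\]
If $\xi(\infty)$ exists, the tail index is $\alpha_0+\xi(\infty)$ and $G'=\xi-\xi(\infty)$. We use functions of the form
\begin{equation}\label{alt}
\xi(t)=\Delta\int_{-\infty}^tf\Gamma_v,\qquad|f^{(k)}|\le M_k\ (k\ge0),\qquad|\Delta|\le\epsilon A(e^{-v}),
\end{equation}
with $v\ge\log(1/b)$. By (\ref{leib}), $|G^{(k+1)}(t)|\le C|\Delta|M_k\min(1,e^{-D(t-v)})$ for all $k\ge0$. In view of (\ref{A}), $F_\xi\in\mathcal F$ if $\epsilon$ is a sufficiently small constant.

We compute the Kullback--Leibler divergence $\mathcal K$ of $F_\xi$ from the Pareto law $F_0$, for the sample with its $m=\lceil na\rceil$ largest values removed. Let $\zeta:=1+\xi/\alpha_0$ and $Y(t):=\#\{i:Z_i>t\}$. From the joint density of the first $n-m$ order statistics, the log-likelihood ratio under $F_\xi$ equals
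\[
-\sum_{i=1}^{n-m}\log\zeta(Z_{i,n})+\int_0^\infty Y(t)1\{Y(t)>m\}(\zeta(t)-1)\,dt .
\]
Both $E(Y(t);Y(t)>m)$ and the sum of the densities of $Z_{1,n},\ldots,Z_{n-m,n}$ at $t$ are equal to $ne^{-t}\pi_m(t)$, where $\pi_m(t):=P(\mathrm{Bin}(n-1,e^{-t})\ge m)$. Hence
\begin{equation}\label{KL}
\mathcal K=\int_0^\infty ne^{-t}\pi_m(t)\big(\zeta-1-\log\zeta\big)(t)\,dt\le C\int_0^\infty ne^{-t}\pi_m(t)\xi(t)^2dt .
\end{equation}

Let $u,N$ be as in (\ref{choice}), and put $N':=2N+2$, so that $e^{2N'}\ge nuA^2(u)$. With $\psi$ and $c_0$ from Lemma \ref{extremal}, choose in (\ref{alt})
\[
v=t_u+2+c_0+\tau_{N'},\qquad f(t)=\psi(t-v),\qquad\Delta=\epsilon A(e^{-v}).
\]
By (\ref{tau}), $0\le v-t_*\le C$. Thus $c\epsilon A(s_*)\le\Delta\le\epsilon A(u)$.

For $t\le t_u+2$, Lemma \ref{extremal} gives $|\xi(t)|\le C\Delta e^{-N'}e^{t-t_u}$. This range contributes at most $Cnu\Delta^2e^{-2N'}\le C\epsilon^2$ to (\ref{KL}). For $t>t_u+2$ we use $|\xi|\le C\Delta$ and distinguish two cases. If $u=u_n$, the contribution is at most $Cnu\Delta^2\le C\epsilon^2$. If $u=a$, then $\pi_m(t)\le(ne^{1-t}/m)^m\le e^{-na}$, and the contribution is at most $C\Delta^2nae^{-na}\le C\epsilon^2$.

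Fix $\epsilon$ so small that $\mathcal K\le1/2$. By Pinsker's inequality, the two laws of the trimmed sample are at total variation distance at most $1/2$. So, under one of them, any estimator of a real parameter errs by at least half the difference of the two parameter values with probability at least $1/4$.

The two tail indices differ by $\xi(\infty)=\Delta\int\psi\Gamma_0\ge cA(s_*)$, which completes the proof of Theorem \ref{main}. Since $\int|\xi-\xi(\infty)1_{(v,\infty)}|\le C\Delta$, the two values of $\log Q(1-e^{-t})$ differ by at least $\xi(\infty)(t-t_*-C)$. For $t=-\log s$ and $s\le cs_*$ this is at least $c\rho$, which completes the proof of Theorem \ref{high}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{fixed}]
For large $n$, (\ref{choice}) gives $u=a$ and $N=\frac14\log n+O(1)$. The rate follows from Theorem \ref{main}, (\ref{tau}) and (\ref{A}). It is bounded below by a negative power of $\log n$. For $N=\lfloor\frac14\log n\rfloor$, the last term in (\ref{bv}) is $O(n^{-1/2})$, so this choice attains the rate.

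If $\tau_\infty<\infty$, then $\psi$ vanishes on $(-\infty,-\tau_\infty-c_0]$. In (\ref{alt}) take $v=\log(2/a)+\tau_\infty+c_0$, $f(t)=\psi(t-v)$ and $\Delta\neq0$. Then $F_\xi$ and $F_0$ have different tail indices, but their quantile functions agree on $(0,1-a/2]$. Trimmed samples built from the same $Z_i$ coincide with probability tending to one. Hence no $a$-trimmed estimator is consistent at both.
\end{proof}

\section{Proof of Theorem \ref{two}}

Let $v=\log(2/a)$, and let $\varphi$ be the density of $v+\sum_{k\ge1}k^{-3/2}U_k$, where the $U_k$ are independent and uniform on $(0,1)$. Then $\varphi=0$ on $(-\infty,v]$, and
\[
|\widehat\varphi(y)|\le\prod_{k\ge1}\min(1,2k^{3/2}/|y|)\le Ce^{-c|y|^{2/3}}.
\]
Put $r_0=0$ and $r_j=2^{4^j}$ for $j\ge1$. For $i=0,1$, with congruences taken modulo $2$, define
\[
E_i:=\bigcup_{j\equiv i}\{y:r_j\le|y|<r_{j+1}\},\qquad\mu_k^{(i)}:=\min\{r_l:r_l\ge k,\ l\not\equiv i\}.
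\]
The corresponding sequences $M^{(i)}$ satisfy $(M)$ with $\omega=1$. Each $l\ge2$ with $l\not\equiv i$ contributes $(r_l-r_{l-2})/r_l\ge1/2$ to $\sum_k1/\mu_k^{(i)}$, so both series diverge.

Let $\nu_i,T_i$ be the functions in (\ref{T}) for $M^{(i)}$. If $r_j\le|y|<r_{j+1}$ and $j\equiv i$, then $\nu_i(y)=0$ for $j\le1$, and $\nu_i(y)=r_{j-1}\le|y|^{1/4}$ for $j\ge2$. Therefore $\log T_i(y)\le|y|^{1/4}\log^+|y|$ on $E_i$. Define real functions $\varphi_i$ by $\widehat\varphi_i=\widehat\varphi1_{E_i}$. Then $\varphi=\varphi_0+\varphi_1$, and
\[
|\varphi_i^{(k)}|\le M_k^{(i)}\int_{E_i}T_i|\widehat\varphi|\,dy\le CM_k^{(i)},\quad k\ge0 .
\]
Set $\xi_i(t):=(-1)^i\Delta\int_{-\infty}^t\varphi_i\Gamma_v$. For small $\Delta>0$ these functions are of the form (\ref{alt}), so $F_{\xi_i}\in\mathcal F(M^{(i)},A)$. The difference $\xi_0-\xi_1=\Delta\int_{-\infty}^t\varphi\Gamma_v$ vanishes for $t\le v$ and has a positive limit. Thus the two tail indices differ, while the quantile functions agree on $(0,1-a/2]$. We conclude as in the proof of Corollary \ref{fixed}.\qed

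\section{Proof of Theorem \ref{cos}}

In this section constants may depend on $a,b,R$ and $F$, and we write $p$ for $\widetilde p$. Put $w=\sin^2\pi s$ in case (i) and $w=\cos^2\pi s$ in case (ii). The constant and the cosines in (\ref{wls}) span the polynomials in $w$ of degree at most $p$. In both cases $[a,b]$ is mapped diffeomorphically onto an interval $[w_1,w_2]$ with $w_1>0$ and $w_1+w_2<1$, and $q=(\sqrt{w_2}+\sqrt{w_1})/(\sqrt{w_2}-\sqrt{w_1})$. Substitute
\begin{align*}
w&=\frac{w_1+w_2}2-\frac{w_2-w_1}4\Big(z+\frac1z\Big)\\
&=\frac{(\sqrt{w_1}+\sqrt{w_2})^2}4\Big(1-\frac zq\Big)\Big(1-\frac1{qz}\Big).
\end{align*}
The window corresponds to $z=e^{i\vartheta}$, $0\le\vartheta\le\pi$.

Choose $q_1>q$ close to $q$, and let $\Omega:=\{1/q<|z|<q_1\}\setminus[q,q_1)$. Since $w_1+w_2<1$, the set $\Omega$ is mapped into $\{|w|\le w_3\}\setminus(-\infty,0]$ for some $w_3<1$. There the function $\sigma(w):=\pi^{-1}\arcsin\sqrt w$ is holomorphic, $\mathrm{Re}\,\sigma>0$ and $|\sigma|\le|w|^{1/2}/2$. We have $s=\sigma$ in case (i) and $s=1/2-\sigma$ in case (ii).

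Let $H$ be holomorphic in $\Omega$, with $H(z)=O(|z-q|^\gamma)$ for $|z|\ge1$ and some $\gamma>0$. In Cauchy's formula for the coefficient $[z^k]H$ of its Laurent series on the unit circle, move the contour to a circle of radius $q_2\in(q,q_1)$ and the two banks of the slit. This gives
\begin{equation}\label{coef}
|[z^k]H|\le Cq_2^{-k}+C\int_q^{q_2}(z-q)^\gamma z^{-k-1}dz\le Cq^{-k}k^{-1-\gamma},\quad k\ge1 .
\end{equation}

Write $\log Q(1-s)=-\alpha^\circ\log s+\text{const}+H$. In case (i) take $\alpha^\circ=\alpha$ and $H=\log L-\theta_0$, so that $\gamma=\beta/2$. In case (ii) take $\alpha^\circ=Q'(1/2)/(2Q(1/2))$, and choose the constant so that $H$ vanishes at $s=1/2$. Then $H=O(|s-1/2|^2)$, so that $\gamma=1$. Since $H$ is a function of $w$, its Laurent series is symmetric in $z$ and $1/z$. Truncating it, we obtain a polynomial $P_1$ in $w$ of degree at most $p$ with
\begin{equation}\label{approx}
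\sup_{[a,b]}|H-P_1|\le Cq^{-p}p^{-1-\gamma}.
\end{equation}

Next consider $d_k:=[z^k](-\log s)$. In case (i), $-\log s+\frac12\log w$ is holomorphic in $|w|<1$, so $d_k\sim q^{-k}/(2k)$. In case (ii),
\[
-\log s=\log2+c_1(1-z/q)^{1/2}+O(|z-q|),\quad c_1>0,
\]
and the binomial series and (\ref{coef}) give $d_k\sim-c_2q^{-k}k^{-3/2}$ with $c_2>0$. Put $\gamma_0=0$ in case (i) and $\gamma_0=1/2$ in case (ii).

Let $\langle f,g\rangle_n:=n^{-1}\sum_{a\le s_j\le b}R(s_j)f(s_j)g(s_j)$, with norm $|\cdot|_n$. Let $P$ be the orthogonal projection of $-\log s$, in this inner product, onto the polynomials in $w$ of degree at most $p$. Put $f_p:=-\log s-P$. The Laurent coefficients of $f_p$ of index $k>p$ are the $d_k$, and $|ds|$ is comparable to $\sin\vartheta\,d\vartheta$. Hence
\begin{align*}
\|f_p\|_{L^2[a,b]}&\ge c\Big|\int_0^\pi f_p\sin((p+2)\vartheta)\sin\vartheta\,d\vartheta\Big|\\
&=\frac{c\pi}2|d_{p+1}-d_{p+3}|\ge cq^{-p}p^{-1-\gamma_0}.
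\end{align*}
For smooth $f$ we have $\|f\|_{L^2[a,b]}\le C|f|_n+Cn^{-1}\sup_{[a,b]}|f'|$. The inequalities of Markov and Nikolskii give $\sup_{[a,b]}|dP/ds|\le Cp^3\|P\|_{L^2[a,b]}$. Since $|P|_n\le C$ and $p^3=o(n)$, it follows that $\|P\|_{L^2[a,b]}\le C$ and $\sup_{[a,b]}|f_p'|\le Cp^3$. As $q^p=o(\sqrt n)$, for large $n$ we get
\begin{equation}\label{resid}
|f_p|_n\ge cq^{-p}p^{-1-\gamma_0}-Cp^3/n\ge cq^{-p}p^{-1-\gamma_0}.
\end{equation}

In particular, the design matrix has full rank, and $\widehat\alpha_n^{(W)}=\langle y,f_p\rangle_n/|f_p|_n^2$. The residuals $\varepsilon_j=y_j-\log Q(1-s_j)$ satisfy $|\varepsilon|_n=O_P(n^{-1/2})$, because $\log Q$ is Lipschitz in a neighbourhood of $[1-b,1-a]$ and the uniform quantile process is bounded in probability. By the Cauchy--Schwarz inequality, (\ref{approx}) and (\ref{resid}),
\[
|\widehat\alpha_n^{(W)}-\alpha^\circ|\le\frac{|H-P_1|_n+|\varepsilon|_n}{|f_p|_n}=O(p^{\gamma_0-\gamma})+O_P\Big(\frac{p^{1+\gamma_0}q^p}{\sqrt n}\Big).
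\]
Since $\kappa\log q<1/2$, the last term is $O_P(n^{-c})$. The first term is $O(p^{-\beta/2})$ in case (i) and $O(p^{-1/2})$ in case (ii).\qed

\end{document}
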